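# Newcomers Can Replace a Base Station: The Capacity of Linear Exact Cooperative Repair with Cache and Link Constraints for β ≥ 2β′

Claude

*Autonomous unpublished manuscript*

**Abstract.** A file is stored on $n$ nodes of a cell so that any $k$ of them recover it. When $t$ nodes are lost, each newcomer downloads $\beta$ symbols from each of $d$ helpers, receives data from base stations with limited caches and links, and gets $\beta'$ symbols from each other newcomer. We determine the capacity of this system under linear exact repair whenever $\beta\ge2\beta'$, for all $2\le k\le d\le n-t$ and any number of base stations. In this regime, cooperation is worth exactly as much as one extra base station that knows the file and sends $(t-1)\beta'$ symbols to each newcomer. The ratio 2 in this statement cannot be lowered. The main step is an explicit family of cooperative codes, one for each corner of the single-failure trade-off, over any field with at least $n+d-k+2$ elements.

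## I. Introduction

Devices that cache a file in a cell eventually fail or leave, and their content has to be regenerated. Regenerating codes [2] trade storage against the traffic this causes. If $t$ losses are repaired together, the newcomers can save traffic by exchanging data [3], [4]. Arslan, Pourmandi and Haytaoglu [1] added layers of base stations (BSs) with their own costs and link limits; see also the backup node of [5]. They derived a cut-set trade-off and gave an exact code at minimum storage for $d=k$. They asked for codes with general parameters, for closed forms, and for the trade-off when storage also has a cost.

Cut-set bounds describe functional repair. If lost content must be restored exactly, they are not tight in general [6]. For one failure and no BS, cascade codes [7] and Moulin codes [8] were recently proved optimal among linear codes by Tian [9]. For $t\ge2$, exact codes are known for all parameters at the minimum-bandwidth (MBCR) point [10] and the minimum-storage (MSCR) point [11]. Between these points we know of an outer bound [12], but of no published construction that plays the role of cascade codes.

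This paper gives such a construction and uses it to find the linear exact-repair capacity of the BS-assisted system for $\beta\ge2\beta'$. This is the first of the two cases in the cut-set bound of [1], and it contains their minimum bandwidth cost point.

The idea comes from their model. A newcomer may regard the other newcomers as one more base station. Granting that station the whole file gives an upper bound, which looks generous, since the other newcomers do not yet know even their own content. We show that the bound is attained. The converse adapts the argument of [9], and the main new ingredient is the construction.

Section II gives an example and the model. Section III proves the capacity theorem and examines its operating points. Section IV constructs the codes, and Section V lists what remains open.

## II. Motivation and System Model

### A. Motivating Example

Take $(k,d,t)=(6,9,3)$, as in the numerical example of [1], with $\alpha=100$ symbols per node, $\beta=16$ and $\beta'=8$. For these $(k,d,t)$, the MBCR, MSCR and cascade codes all satisfy $7F\le20\alpha+98\beta+34\beta'$, where $F$ is the file size. So does any space sharing among them.

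| Scheme, without a BS | File size |
|---|---|
| Space sharing of [7], [10], [11] | at most $3840/7\approx548.6$ |
| Section IV with $m=2$, optimal among linear exact codes | $560$ |
| Cut-set bound | $576$ |

A BS that sends 20 symbols per newcomer raises the file size to $k\alpha=600$. If it served a separate piece of the file, it would have to cache 120 symbols. Our code needs a cache of 40, and no linear code needs less.

### B. System Model

Let $t\ge1$ and $2\le k\le d\le n-t$, and put $r=d-k+1$. The file consists of $F$ symbols of a finite field. Each node stores at most $\alpha$ symbols, and any $k$ nodes determine the file. For $l=1,\dots,M$, base station $l$ caches at most $F_l$ symbols, computed directly from the file.

For every set $J$ of $t$ lost nodes and every disjoint set $D$ of $d$ helpers, repair has three phases.

1. Each newcomer downloads at most $\beta$ symbols from each helper.
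2. It downloads at most $\beta''_l$ symbols from BS $l$.
3. It sends at most $\beta'$ symbols, computed from its downloads, to each other newcomer.

Each newcomer must then recover the lost content exactly. All maps are linear, and the repair maps may depend on $(J,D)$. Remark IV.4 allows each newcomer its own helper set. For $t=1$ we take $\beta'=0$.

A tuple of nonnegative reals $(F,\alpha,\beta,\beta',(F_l),(\beta''_l))$ is *achievable* if it is a limit of positive multiples of tuples for which such a code exists. The *capacity* is the largest achievable $F$ for given budgets.

### C. Optimization Problem

The problem in [1] is to minimize the bandwidth cost $d\beta+(t-1)\beta'+\sum_lw_l\beta''_l$ under link constraints $\beta''_l\le b_l\beta$. A storage cost, linear in $\alpha$ and the $F_l$, may be added. For linear exact repair with the further link constraint $\beta'\le\beta/2$, Theorem III.1 turns this into an explicit linear program.

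We will use the parameters $\alpha_m,\beta_m$ of cascade codes [7], [8], defined by
$$\sum_m\alpha_mz^m=\frac{(1+z)^k}{1-(r-1)z},\qquad \sum_m\beta_mz^m=\frac{z(1+z)^{k-1}}{1-(r-1)z}.$$
Comparing coefficients gives
$$\alpha_m=\beta_m+\beta_{m+1}=r\beta_m+\binom{k-1}{m},\qquad \alpha_{m+1}=(d-k)\alpha_m+\binom{k}{m+1}.\tag{1}$$

Write $x^+=\max\{x,0\}$, and for $1\le u\le k-1$ put
$$\omega_u=\sum_{\nu=2}^{u+1}r^{\nu-2}\binom{u-1}{\nu-2}\Big/\binom k\nu .$$
Then
$$\beta_{s-1}\Big/\binom ks=\sum_{\nu=2}^{s}r^{\nu-2}\binom s\nu\Big/\binom k\nu=\sum_{u=1}^{k-1}\omega_u(s-u)^+\qquad(1\le s\le k).\tag{2}$$
The first equality follows from $\sum_s\beta_{s-1}z^s=\sum_{\nu\ge2}r^{\nu-2}z^\nu(1+z)^{k-\nu}$. For the second, count the $\nu$-subsets of $\{1,\dots,s\}$ by their second largest element $u$.

## III. The Exact-Repair Trade-off and Its Operating Points

Define
$$L(u)=uF-(u-1)k\alpha-kr\beta-\varphi(u),\qquad \varphi(u)=k(t-1)\beta'+\sum_{l=1}^M\min\{k\beta''_l,\,uF_l\}.$$

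**Theorem III.1.** *Every tuple achievable by linear exact repair satisfies*
$$F\le k\alpha,\qquad L(k)\le0,\qquad \sum_{u=1}^{k-1}\omega_uL(u)^+\le\beta.\tag{3}$$
*If $\beta\ge2\beta'$, every tuple satisfying (3) is achievable.*

The converse uses three facts of linear algebra. Let $X=(X_i)$ be a family of $p$ subspaces of a vector space. Attach distinct scalars $z_i$ to the indices, and put $v_i=(1,z_i,\dots,z_i^{u-1})$. Define
$$R_u(X)=\dim\sum_iX_i\otimes v_i,\qquad R_0(X)=0,\qquad N_u(X)=\sum_i\dim X_i-R_u(X).$$
In this notation, Lemmas 1–3 of [9] give the following.

- **(a)** $N_u(X)$ is nonnegative, nonincreasing in $u$, and zero for $u\ge p$.
- **(b)** If $u\ge1$, all $X_i\subseteq W$, and $h$ is a further index, then $\dim(W\otimes v_h+\sum_iX_i\otimes v_i)=\dim W+R_{u-1}(X)$.
- **(c)** If $u\ge1$ and $X^{-i}$ omits $X_i$, then $\sum_iN_u(X^{-i})\le(p-u-1)N_u(X)+uN_{u+1}(X)$.

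*Proof of the converse.* The conditions (3) are closed and homogeneous, so it suffices to treat one code. Clearly $F\le k\alpha$. Extending the field $\mathbb F$ preserves ranks, so we may attach distinct scalars to the nodes.

Fix a set $I$ of $d+1$ nodes. For each $i\in I$, fix a repair in which $i$ is lost and $D=I\setminus\{i\}$. View all data as subspaces of the dual $E$ of the file space. Let $W_i$ be the content of node $i$. Let $S_{hi}$, $B_{li}$ and $T_i$ be what it receives from helper $h$, from BS $l$, and from all other newcomers. Then
$$W_i\subseteq\sum_hS_{hi}+\sum_lB_{li}+T_i.\tag{4}$$

Let $a\le\alpha$ and $b\le\beta$ be the averages of $\dim W_i$ and $\dim S_{hi}$. Let $\bar N_u(p)$ be the average of $N_u((S_{hi})_{i\in P})$ over $h\in I$ and $p$-subsets $P\subseteq I\setminus\{h\}$. Put
$$H_u=\bar N_u(k),\qquad G_u=\sum_{p=0}^{k-1}\bar N_u(p),\qquad \Delta_u=G_{u-1}-G_u.$$
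By (a), these are nonnegative, $\Delta_u=0$ for $u\ge k$, and $\sum_{u\ge1}\Delta_u=G_0=\binom k2b$.

*Step 1: counting repair relations.* Fix $u\ge1$ and an ordered subset $K=(i_1,\dots,i_k)$ of $I$. Form the external direct sum of the following subspaces of $E\otimes\mathbb F^u$:

- $W_h\otimes\mathbb F^u$ for $h\in K$;
- $\sum_{i\in K}S_{hi}\otimes v_i$ for the $r$ nodes $h\in I\setminus K$;
- $\sum_{i\in K}B_{li}\otimes v_i$ for each $l$, of dimension at most $\min\{k\beta''_l,uF_l\}$;
- $\sum_{i\in K}T_i\otimes v_i$, of dimension at most $k(t-1)\beta'$.

Addition maps this sum onto $E\otimes\mathbb F^u$, because $K$ determines the file. The kernel therefore has dimension at most
$$u\sum_{h\in K}\dim W_h+\sum_{h\in I\setminus K}R_u((S_{hi})_{i\in K})+\varphi(u)-uF.$$

For $i\in K$ and $x\in W_i$, decompose $x$ by (4) and tensor with $v_i$. This gives a kernel element whose $i$-component is $x\otimes v_i$ and whose $h$-component lies in $S_{hi}\otimes v_i$ for $h\ne i$.

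Adjoin these elements in the order $i_1,\dots,i_k$. At $i=i_p$, put $X=(S_{i\,i_q})_{q<p}$. The $i$-components of all earlier elements lie in $\Omega=\sum_{q<p}S_{i\,i_q}\otimes v_{i_q}$. By (b), the dimension of the span grows by at least
$$\dim(W_i\otimes v_i+\Omega)-\dim\Omega=\dim W_i-N_{u-1}(X)+N_u(X).$$
Summing over $p$ and averaging over $K$ gives $ka-\Delta_u\le uka+r(kb-H_u)+\varphi(u)-uF$. Hence
$$\Delta_u\ge L(u)+rH_u.\tag{5}$$
Taking $u=k$ proves $L(k)\le0$.

*Step 2: deletion.* Averaging (c) gives $p\bar N_u(p-1)\le(p-u-1)\bar N_u(p)+u\bar N_{u+1}(p)$. Summing over $p=1,\dots,k$ gives
$$(u+2)\Delta_{u+1}+2\sum_{v\ge u+2}\Delta_v=(u+2)G_u-uG_{u+1}\le(k-u-1)H_u+uH_{u+1}.\tag{6}$$

*Step 3: combining the inequalities.* The function $L$ is nonincreasing, so we are done if $L(1)\le0$. Otherwise let $u_0\le k-1$ be the last integer with $L(u_0)>0$. For $\nu\ge2$ put
$$(x_\nu,\,y_\nu,\,\ell_\nu)=\sum_{u=1}^{u_0}\binom{u-1}{\nu-2}\,\big(\Delta_u,\,H_u,\,L(u)\big).$$
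By (5), $x_\nu\ge\ell_\nu+ry_\nu$.

For $2\le\nu<k$, multiply (6) by $\binom{u-1}{\nu-2}$ and sum over $1\le u<u_0$. On the right, $H_u$ has coefficient $(k-\nu)\binom{u-1}{\nu-2}$ for $u<u_0$, and at most that for $u=u_0$. On the left, all terms are nonnegative, and for $2\le v\le u_0$ the coefficient of $\Delta_v$ is
$$(v+1)\binom{v-2}{\nu-2}+2\binom{v-2}{\nu-1}=(\nu+1)\binom{v-1}{\nu-1}.$$
Thus $(k-\nu)y_\nu\ge(\nu+1)x_{\nu+1}$, and so
$$\frac{x_\nu}{\binom k\nu}\ge\frac{\ell_\nu}{\binom k\nu}+r\,\frac{x_{\nu+1}}{\binom k{\nu+1}}.$$
Start from $\beta\ge x_2/\binom k2$, iterate, and finish with $x_k\ge\ell_k$. The result is
$$\beta\ge\sum_{\nu=2}^kr^{\nu-2}\ell_\nu\Big/\binom k\nu=\sum_u\omega_uL(u)^+.\qquad\blacksquare$$

*Proof of achievability.* Write $\beta'=\varepsilon\beta$ with $0\le\varepsilon\le\frac12$. Space-share the mode-$m$ code of Theorem IV.1 and its version without exchange, with weights $\varepsilon$ and $\frac12-\varepsilon$. Call the result one *unit of mode $m$*. By (1), it has

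- helper download $\beta_m$ and exchange $\varepsilon\beta_m$;
- node size $(r+(t-1)\varepsilon)\beta_m+\binom{k-1}m$, and file size $k$ times the node size;
- a *syndrome* of $\binom k{m+1}$ symbols.

The syndrome is handled in one of two ways. Either a BS caches it and sends $\binom{k-1}m$ symbols per newcomer, or it is set to zero and the file shrinks by its size. Mode $k$ has no syndrome.

Put $e=\alpha-r\beta-(t-1)\beta'$. If $e\le0$, mode $k$ alone achieves file size $k\alpha$. So let $e>0$. Introduce a fictitious station $0$ with $F_0=k\alpha-F$ and $\beta''_0=\infty$. The syndromes assigned to it will be set to zero. For real $u\ge0$,
$$L(u)=ke-\sum_{l=0}^M\min\{k\beta''_l,uF_l\}.$$
Since $L(0)>0\ge L(k)$, there is $u^*\in(0,k]$ with $L(u^*)=0$. Discard stations with $F_l=0$, and put $s_l=\min\{k\beta''_l/F_l,\,u^*\}$. Then
$$\sum_lF_ls_l=ke,\qquad L(u)^+=\sum_lF_l(s_l-u)^+.\tag{7}$$

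Split the cache of station $l$ into parts labelled $\lfloor s_l\rfloor$ and $\lceil s_l\rceil$, with mean label $s_l$. Fill a part of size $x$ and label $s\ge1$ with the syndromes of $x/\binom ks$ units of mode $s-1$. Leave a part with label $0$ empty.

Each part requires a BS download of $xs/k$. So station $l$ sends $F_ls_l/k\le\beta''_l$ symbols, and these amounts sum to $e$. For integer $u$, the function $s\mapsto(s-u)^+$ is affine between consecutive integers. Hence (2) and (7) show that the total helper download is $\sum_u\omega_uL(u)^+\le\beta$.

Add units of mode $k$ until the helper download equals $\beta$. The exchange is then $\beta'$, the node size is $r\beta+(t-1)\beta'+e=\alpha$, and the file size is at least $k\alpha-F_0=F$. Real multiplicities are obtained as limits of rational ones. $\blacksquare$

**Corollary III.2.** *Let $t\ge2$. If $\beta\ge2\beta'$, the linear exact-repair capacity equals that of the single-failure system with one additional BS that has an unlimited cache and sends $(t-1)\beta'$ symbols. Whenever $\beta<2\beta'$, this equality fails for $M=0$ and $\alpha=d\beta+(t-1)\beta'$.*

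*Proof.* The two systems have the same $\varphi(u)$ for $u\ge1$, which proves the first claim.

For the second, the single-failure system achieves $k\alpha-\binom k2\beta$ by (3). In the cooperative system, list $k$ nodes. Repair each of the first $k-2$ with its predecessors among the helpers. Repair the last two together, with the first $k-2$ among the helpers. This gives
$$F\le\sum_{i=0}^{k-3}(\alpha-i\beta)+2\big((d-k+2)\beta+(t-2)\beta'\big)=k\alpha-\binom k2\beta-(2\beta'-\beta).\qquad\blacksquare$$

Two special cases have short descriptions: large caches, and minimum storage per node.

**Proposition III.3.** *Consider linear exact repair with $\beta\ge2\beta'$.*

1. *Suppose $F_l\ge k\beta''_l$ for all $l$, and $\tau=(t-1)\beta'+\sum_l\beta''_l\le\alpha$. The capacity is $k\tau+F_{\rm cas}(\alpha-\tau,\beta)$, where $F_{\rm cas}$ is the capacity for $t=1$ and $M=0$, that is, the cascade trade-off [7], [9].*
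2. *Suppose $M=1$, $\beta>0$, $1\le m\le k-1$, $\beta''_1=\beta\binom{k-1}m/\beta_m$ and $\alpha=r\beta+(t-1)\beta'+\beta''_1$. Then $F=k\alpha$ is achievable if and only if $F_1\ge k\beta''_1/(m+1)$.*

*Proof.* In the first case $\varphi(u)=k\tau$ for $u\ge1$. So (3) is the system of conditions for $(F-k\tau,\alpha-\tau,\beta)$ with $t=1$ and $M=0$.

In the second case $L(u)=(k\beta''_1-uF_1)^+$. At the stated value of $F_1$ we have $L(k)=0$, and the sum in (3) equals $\beta$ by (2). A smaller $F_1$ makes the sum larger. $\blacksquare$

## IV. An Explicit Construction of Exact BS-Assisted Cooperative Codes

**Theorem IV.1.** *Let $0\le m\le k$ and $|\mathbb F|\ge n+d-k+2$. There is a linear exact-repair code with one BS and*
$$\alpha=2\alpha_m+(t-1)\beta_m,\quad \beta=2\beta_m,\quad\beta'=\beta_m,\quad F=k\alpha,\quad F_1=2\binom k{m+1},\quad\beta''_1=2\binom{k-1}m .$$
*There is also a version without exchange, with $\beta'=0$, $\alpha=2\alpha_m$, $F=k\alpha$ and the same $\beta,F_1,\beta''_1$. In either version, the files whose cache content is zero form a code of size $k\alpha-F_1$ that needs no BS.*

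We first build a single-failure code. Describing it by a graded algebra, with repair by a derivation, follows the approach of Moulin codes [8]. Our algebra is different, and is chosen so that Lemma IV.3 holds. We then add the same extra data to two copies of the code as piggybacks, in the sense of [13], and cancel the interference between the copies.

### A. The base code

Label the nodes by distinct elements of $\mathbb F$. Let $C$ be a set of $r$ further elements, one of which, $c_*$, is distinguished. Write $P_s$ for the polynomials of degree less than $s$, and $\Pi_X(x)=\prod_{c\in X}(x-c)$. With $\theta_c=1/(x-c)$, partial fractions give
$$U:=P_d/\Pi_C=P_{k-1}\oplus\langle\theta_c:c\in C\rangle,\qquad P_{d+1}/\Pi_C=P_k\oplus\langle\theta_c:c\in C\rangle.$$
Here $P_s/\Pi_C$ is the space of rational functions with numerator in $P_s$ and denominator $\Pi_C$. Put $U_c=P_{k-1}\oplus\langle\theta_c\rangle=P_k/(x-c)$.

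Let $\mathcal A=\bigoplus_m\mathcal A_m$ be the tensor algebra of $U$ modulo the relations
$$v\cdot v=0\qquad(v\in U_c,\ c\in C).$$
Products in $\mathcal A$ are formal and are not products of functions. The relations say that $P_{k-1}$ generates an exterior algebra, that it anticommutes with each $\theta_c$, and that $\theta_c\theta_c=0$.

A basis of $\mathcal A$ therefore consists of an exterior monomial in $P_{k-1}$ followed by a word in the $\theta_c$ with no two adjacent letters equal. The Hilbert series is
$$(1+z)^{k-1}\Big(1+\frac{rz}{1-(r-1)z}\Big),$$
so $\dim\mathcal A_m=\alpha_m$. The basis also shows that the spaces $\theta_c\mathcal A$ are independent, and that $\theta_cb=0$ implies $b\in\theta_c\mathcal A$. Spaces of negative degree are zero.

For a linear functional $\lambda$ on $U$, define $\partial_\lambda$ to be zero on $\mathcal A_0$ and to satisfy
$$\partial_\lambda(vb)=\lambda(v)b-v\,\partial_\lambda b\qquad(v\in U).\tag{8}$$
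This antiderivation of the tensor algebra kills every $v\otimes v$, so it is well defined on $\mathcal A$. It is linear in $\lambda$, and $\partial_\lambda^2=0$ by induction on degree. Hence any two of these maps anticommute.

If $\lambda\ne0$, taking $\lambda(v)=1$ in (8) shows that $\ker\partial_\lambda=\operatorname{im}\partial_\lambda$. By (1) and induction,
$$\dim\partial_\lambda\mathcal A_m=\dim(\mathcal A_{m-1}\cap\ker\partial_\lambda)=\beta_m.\tag{9}$$
We write $\partial_h$ when $\lambda$ is evaluation at node $h$.

Regard $\Phi\in U\otimes\mathcal A_m$ as an $\mathcal A_m$-valued rational function. It is determined by its values at any $d$ nodes. Let $\mu:U\otimes\mathcal A\to\mathcal A$ be multiplication, and call $\mu\Phi$ the *syndrome*. Letting $\partial_h$ act on the values of $\Phi$, (8) gives the repair identity
$$\Phi(h)=\mu(\partial_h\Phi)+\partial_h(\mu\Phi).\tag{10}$$

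The $k$-dimensional space $U_{c_*}$ generates an exterior subalgebra. Let $\Sigma$ be its part of degree $m+1$. Then $\dim\Sigma=\binom k{m+1}$ and $\dim\partial_h\Sigma=\binom{k-1}m$. The base code is
$$\mathcal C=\{\Phi\in U\otimes\mathcal A_m:\mu\Phi\in\Sigma\}.$$

**Lemma IV.2.** *The code $\mathcal C$ has dimension $k\alpha_m$, and each $\Phi\in\mathcal C$ is determined by its values at any $k$ nodes.*

*Proof.* Since $\mu$ maps $U\otimes\mathcal A_m$ onto $\mathcal A_{m+1}$, the dimension is $d\alpha_m-\alpha_{m+1}+\binom k{m+1}=k\alpha_m$.

Suppose $\Phi=\sum_{i<k-1}x^i\otimes w_i+\sum_c\theta_c\otimes b_c\in\mathcal C$ vanishes on a $k$-set $K$. By interpolation, each $w_i$ is a scalar combination of the $b_c$. Also $\Phi/\Pi_K$ has denominator $\Pi_C$ and numerator of degree at most $r-2$, so its residues sum to zero:
$$\sum_cb_c/\Pi_K(c)=0.\tag{11}$$

Assume some $b_c\ne0$. Let $s$ be the greatest length of a $\theta$-word occurring in the $b_c$, and let $b_c'$ be their parts of length $s$. The part of $\mu\Phi$ of length $s+1$ is $\sum_c\theta_cb'_c$. The only nonempty word occurring in $\Sigma$ is $\theta_{c_*}$.

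If $s=0$, this forces $b_c'=0$ for $c\ne c_*$, and (11) gives $b'_{c_*}=0$. If $s\ge1$, it forces $\theta_cb'_c=0$ for every $c$. Then $b'_c\in\theta_c\mathcal A$, and (11) and independence give $b'_c=0$ for every $c$. Both cases contradict the choice of $s$, so $\Phi=0$. $\blacksquare$

For $p\in P_{d+1}/\Pi_C$ and a node $h$, put
$$p\langle h\rangle=\frac{p(x)-p(h)}{x-h}\in U=\mathcal A_1.$$
For $g=\sum_ip_i\otimes\zeta_i\in P_k\otimes\mathcal A_{m-1}$, put $g\langle h\rangle=\sum_ip_i\langle h\rangle\zeta_i\in\mathcal A_m$. Here each $p_i\langle h\rangle$ lies in $P_{k-1}$.

**Lemma IV.3.** *For such $g$ and $p$ there is $\Psi_{g,p}\in U\otimes\mathcal A_m$, bilinear in $(g,p)$, with syndrome zero and*
$$\Psi_{g,p}(h)=p\langle h\rangle\,g(h)-p(h)\,g\langle h\rangle\quad\text{at every node }h.$$

*Proof.* It suffices to treat a scalar polynomial $g\in P_k$ and then multiply on the right by $\zeta\in\mathcal A_{m-1}$. Take the Bezoutian
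$$\Psi(x,y)=\frac{p(x)g(y)-g(x)p(y)}{x-y},$$
with $x$ as the variable of the first tensor factor and $y$ of the second. It is symmetric and has the stated value at $x=h$.

If $p\in P_k$, it lies in $P_{k-1}\otimes P_{k-1}$. If $p=\theta_c$, it equals
$$\theta_c(x)\,\theta_c(y)\,\frac{(y-c)g(y)-(x-c)g(x)}{x-y}\in U_c\otimes U_c.$$
A symmetric tensor in $U_c\otimes U_c$ is a combination of tensors $v\otimes v$ with $v\in U_c$, so $\mu$ kills it. Linearity in $p$ completes the proof. $\blacksquare$

### B. Encoding

Choose a set $C_0$ of $r-1$ elements and two more elements $c_1,c_2$, all distinct from each other and from the node labels. For $a=1,2$, apply Section IV-A to $C_0\cup\{c_a\}$ with $c_*=c_a$. Write $\Pi_a$, $\mathcal C_a$ and $\partial_{a,h}$ for the resulting denominator, code and derivations.

Identify the two algebras by identifying $\theta_{c_1}$ and $\theta_{c_2}$ as one letter $\theta$. Let $\partial_*$ be the derivation of the functional "coefficient of $\theta$", and let $Z=\ker\partial_*$. It has three properties.

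- $\dim Z_{m-1}=\beta_m$, by (9).
- $P_{k-1}Z\subseteq Z$, by (8).
- The maps $\partial_{1,h}$ and $\partial_{2,h}$ preserve $Z$ and agree on it, because they anticommute with $\partial_*$ and differ by a multiple of $\partial_*$.

The file consists of $\Phi_1\in\mathcal C_1$, $\Phi_2\in\mathcal C_2$ and $g_1,\dots,g_{t-1}\in P_k\otimes Z_{m-1}$. The BS caches $\mu\Phi_1$ and $\mu\Phi_2$. Node $h$ stores $g_1(h),\dots,g_{t-1}(h)$ and
$$X_{a,h}=\Phi_a(h)+\sum_{e=1}^{t-1}\frac{h^{d+e}}{\Pi_a(h)}\,g_e\langle h\rangle\qquad(a=1,2).$$
The sizes are those of Theorem IV.1. From any $k$ nodes, a data collector interpolates the $g_e$, subtracts the piggybacks, and applies Lemma IV.2.

### C. Repair

Let $Q_e$ be the quotient of $x^{d+e}$ by $\Pi_D$. It is monic of degree $e$. For $j\in J$, let $p_{e,j}\in P_{d+1}$ be the remainder of $x^{d+e}$ modulo $(x-j)\Pi_D$. Then
$$p_{e,j}=(x^{d+e}\bmod\Pi_D)+Q_e(j)\,\Pi_D.\tag{12}$$
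In copy $a$, define
$$\Phi_{a,j}=\Phi_a-\sum_e\Psi_{g_e,\;p_{e,j}/\Pi_a}.$$
This has the same syndrome as $\Phi_a$. For $h\in D\cup\{j\}$ we have $p_{e,j}(h)=h^{d+e}$, so Lemma IV.3 gives
$$\Phi_{a,j}(h)=X_{a,h}-\sum_e(p_{e,j}/\Pi_a)\langle h\rangle\,g_e(h).\tag{13}$$
The right side depends only on the content of node $h$.

*First phase.* Helper $h$ sends $\partial_{a,j}\Phi_{a,j}(h)$ to newcomer $j$, for $a=1,2$. By (9), this takes $2\beta_m$ symbols. From the $d$ helpers, $j$ interpolates both functions $\partial_{a,j}\Phi_{a,j}$.

*Second phase.* The BS sends $\partial_{a,j}(\mu\Phi_a)$ for $a=1,2$, which takes $2\binom{k-1}m$ symbols. By (10), $j$ now knows $\Phi_{a,j}(j)$. By (13), it lacks only the values $g_e(j)$.

*Third phase.* Fix distinct $j,f\in J$, and put $g=\sum_e(Q_e(j)-Q_e(f))\,g_e$. By (12), $\Phi_{a,f}-\Phi_{a,j}=\Psi_{g,\Pi_D/\Pi_a}$. Evaluating at $f$ gives
$$\Pi_a(f)\big(\Phi_{a,f}(f)-\Phi_{a,j}(f)\big)=\eta_a\,g(f)-\Pi_D(f)\,g\langle f\rangle,\qquad \eta_a=\Pi_a(f)\,(\Pi_D/\Pi_a)\langle f\rangle.\tag{14}$$
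The interference $\Pi_D(f)g\langle f\rangle$ lies in $Z$ and is the same in both copies.

The function $\eta_a$ has a pole at $c_a$, so its $\theta$-coefficient $\rho_a$ is nonzero. Define
$$\pi_a(b)=b-\rho_a^{-1}\eta_a\,\partial_*b.$$
By (8), $\pi_a$ maps $\mathcal A$ into $Z$, fixes $Z$ pointwise, and kills $\eta_aZ$. For $Y_1,Y_2\in\mathcal A_m$ put
$$T(Y_1,Y_2)=\Pi_1(f)\,\pi_1\partial_{1,j}Y_1-\Pi_2(f)\,\pi_2\partial_{2,j}Y_2\in Z_{m-1}.$$

Newcomer $j$ sends $T(\Phi_{1,j}(f),\Phi_{2,j}(f))$ to $f$. It can compute this by evaluating at $f$ the functions it interpolated in the first phase. The message has $\beta_m$ symbols.

Newcomer $f$ subtracts the message from $T(\Phi_{1,f}(f),\Phi_{2,f}(f))$, which it knows from the second phase. The interference in (14) cancels, because $\pi_1\partial_{1,j}$ and $\pi_2\partial_{2,j}$ agree on $Z$. For the remaining term,
$$\pi_a\partial_{a,j}\big(\eta_ag(f)\big)=\pi_a\big(\eta_a(j)\,g(f)-\eta_a\,\partial_{a,j}g(f)\big)=\eta_a(j)\,g(f).$$
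So $f$ obtains $(\eta_1(j)-\eta_2(j))\,g(f)$, and
$$\eta_1(j)-\eta_2(j)=\frac{\Pi_D(j)}{j-f}\left(\frac{\Pi_1(f)}{\Pi_1(j)}-\frac{\Pi_2(f)}{\Pi_2(j)}\right)=\frac{(c_2-c_1)\,\Pi_D(j)\,\Pi_{C_0}(f)}{(j-c_1)(j-c_2)\,\Pi_{C_0}(j)}\ne0.$$

Thus $f$ learns $\sum_e(Q_e(j)-Q_e(f))\,g_e(f)$ for each of the $t-1$ other newcomers $j$. The square matrix $(Q_e(j)-Q_e(f))_{j,e}$ is invertible. Indeed, a dependence among its columns would give a nonzero polynomial of degree at most $t-1$ vanishing on all of $J$. Hence $f$ recovers every $g_e(f)$, and then $X_{1,f}$ and $X_{2,f}$ by (13).

Setting all $g_e=0$ gives the version without exchange. Setting both syndromes to zero removes the BS and lowers the dimension by $2\dim\Sigma=F_1$. This proves Theorem IV.1. $\blacksquare$

**Remark IV.4.** Theorem III.1 remains true if each newcomer $j$ chooses its own helper set $D_j$. The converse is unchanged. In the construction, define $p_{e,j}$ using $D_j$ and $\pi_a$ using $D_f$. With $q_e=p_{e,j}-p_{e,f}$, the right side of (14) becomes
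$$\sum_e\Big(\Pi_a(f)\,(q_e/\Pi_a)\langle f\rangle\,g_e(f)-q_e(f)\,g_e\langle f\rangle\Big).$$
The interference still cancels, and $f$ obtains a square linear system for the $g_e(f)$. Its determinant is a rational function of the node labels. Replacing all helper labels by one new variable makes the polynomials $\Pi_{D_j}$ equal and returns the invertible system above, so the determinant is not identically zero. There are finitely many repair patterns, so suitable distinct labels exist in a large enough extension field. The field size bound of Theorem IV.1 is claimed only for a common helper set.

## V. Conclusions and Future Work

For $\beta\ge2\beta'$, the three conditions (3) describe the whole linear exact-repair trade-off among node storage, local traffic, BS caches and BS links. In this regime the newcomers give one another as much as a base station holding the entire file could give over the same links.

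Two questions remain open. The first is the regime $\beta<2\beta'$, where (3) is necessary but not always sufficient. It contains the minimum storage point of [1], and the cost minimum may lie in it when the exchange links are unconstrained. The second is whether nonlinear codes can exceed (3). They cannot when $t=1$, $d=k$ and there is no BS [14], but our converse uses linearity.
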